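# The Asymptotic Cost of Persuasion on Many Topics in a Leaky Softmax Dynamic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goehle and Griffin measure the cost of persuasion by the Fisher–Rao energy of the correction applied to a drifting belief. We ask what it costs to change beliefs on $N$ independent topics when the persuader may correlate the topics along the way. We treat their softmax agent, with finitely many states, positive beliefs, a common leak or bias rate $\alpha\ne0$, a fixed horizon, and unrestricted evidence about joint states. Suppose each topic must move from $p$ to $q$, changing its entropy by $\Delta$. If $\Delta\neq0$, the least cost is $2N\max(\alpha\Delta,0)$ up to an exponentially small error. If $\Delta=0$, it is $\kappa|\alpha|[\sigma(p)+\sigma(q)]\sqrt N+o(\sqrt N)$, where $\sigma^2$ is the varentropy and $\kappa\approx1.161$ is explicit. The second law follows from an estimate for arbitrary positive beliefs, with no dependence on the number of states, in terms of the Markov–Krein transforms of their surprisals. Evidence linking only pairs of topics attains the least cost to within $O(\sqrt N)$.

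## I. Introduction

Mathematical models of persuasion include the information design of Kamenica and Gentzkow [1] and Ely's extension to beliefs that drift between messages [2]. Goehle and Griffin [3] treat persuasion as optimal control. A predictor moves the agent's belief for free, and the persuader pays the Fisher–Rao energy of a corrector. One of their examples is a softmax agent whose evidence leaks away ($\alpha<0$) or reinforces itself ($\alpha>0$), which they study along a one-dimensional family of beliefs. In building a fusion model, they also observe that the actions of independent beliefs add. Their later paper [4] considers the control of a single binary belief by peer pressure.

Additivity requires the beliefs to be independent at all times. A persuader, however, can link unrelated topics for a while and then unlink them. We ask how much this saves.

The closest earlier result comes from thermodynamics, where the Fisher–Rao energy measures dissipation [5]. Rolandi, Abiuso and Perarnau-Llobet [6] show that $N$ independent systems can be driven collectively at a cost bounded in $N$, even with two-body interactions. This is the case $\alpha=0$ of our question, and the bound comes from the finite diameter of the simplex.

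When $\alpha\ne0$, the action acquires a potential term that grows with $N$. Actions of this form appear in the large deviations of gradient systems [7] and in generalized Schrödinger problems [8], including one on a Fisher–Rao space with a different entropy [9]. The standard gradient identity gives a lower bound on the cost, and treating the topics separately gives an upper bound. These generally differ by an amount linear in $N$, and we know of no earlier work that closes the gap.

For positive beliefs and fixed $\alpha\neq0$ and horizon, we prove the following.

1. The least cost between any two beliefs is given by Kerov's continual diagrams [10, 11] of their surprisals, with an error bound that does not involve the number of states (Theorem 1).
2. For $N$ identical topics and a nonzero entropy change, the gradient lower bound is attained up to an exponentially small error. If the entropy moves in the direction favored by the predictor, the *total* cost therefore tends to zero (Theorem 2(a)).
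3. For zero entropy change, we find the exact coefficient of $\sqrt N$ in the cost, together with the crossover for entropy changes of order $N^{-1/2}$ per topic (Theorem 2(b)).
4. Pairwise evidence is optimal up to $O(\sqrt N)$ (Theorem 3).

The $\sqrt N$ law resembles the second-order theory of converting one random source into another [12, 13]. There the correction vanishes when the entropies and varentropies of the two sources match. Here the two standard deviations add.

Section II collects the tools and Section III states the control problem. Sections IV, V and VI treat arbitrary beliefs, many topics and pairwise evidence. Section VII lists open questions, and Appendix A computes the Gaussian diagram.

## II. Mathematical Preliminaries

A *belief* is a probability vector $P$ on a set $\mathcal X$ of $n\ge2$ states. It is *positive* if it has full support. Logarithms are natural, and $c$ denotes an absolute constant that may change between occurrences.

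The surprisal $\ell=-\log P$ is a random variable under $P$. Its mean is the entropy $H(P)$, and we write $\sigma(P)$ for its standard deviation. Both are continuous on the closed simplex. Since $\Pr(\ell>\log n+t)\le e^{-t}$,

$$\sigma(P)\le\log n+2. \tag{1}$$

A *path* is a curve $P_t=\psi_t^2$, squared entrywise, with $\psi_t$ absolutely continuous on the unit sphere. Its Fisher–Rao speed is given by

$$\|\dot P\|^2=\sum_i\frac{\dot P(i)^2}{P(i)}=4|\dot\psi|^2 .$$

This expression is jointly convex in $(P,\dot P)$. If $P_t=\sum_kw_k(t)\pi_k$ is a mixture of fixed beliefs, the Cauchy–Schwarz inequality gives

$$\|\dot P\|\le\|\dot w\|. \tag{2}$$

In particular, a segment $\theta\mapsto(1-\theta)P+\theta Q$ has speed at most $[\theta(1-\theta)]^{-1/2}$ and length at most $\pi$.

Let $Y$ be a random variable with mean $m$, standard deviation $s$ and Cauchy transform $G(z)=\mathbb E(z-Y)^{-1}$. Its *diagram* is

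$$\omega_Y(v)=-\frac2\pi\int_0^\infty\log\big|r\,G(v+\mathrm ir)\big|\,dr,\qquad v\in\mathbb R. \tag{3}$$

This is the continual Young diagram paired with the law of $Y$ by the Markov–Krein correspondence [10, 11]. It commutes with shifts and satisfies $\omega_{bY}(bv)=b\,\omega_Y(v)$ for $b>0$. We recall its other elementary properties.

Suppose $Y$ takes finitely many values $y_1<\dots<y_k$. Then $G$ has one zero $u_j$ in each interval $(y_j,y_{j+1})$, and

$$\frac1{G(z)}=\frac{\prod_j(z-y_j)}{\prod_j(z-u_j)}=z-m-\sum_j\frac{b_j}{z-u_j},\qquad b_j>0,\quad\sum_jb_j=s^2. \tag{4}$$

The identity $\int_0^\infty\log(1+b^2/r^2)\,dr=\pi|b|$ gives

$$\omega_Y(v)=\sum_j|y_j-v|-\sum_j|u_j-v|.$$

By interlacing, $\omega_Y$ is 1-Lipschitz. It equals $|v-m|$ outside $[y_1,y_k]$. From (4) we also get

$$1\le\big|r\,G(v+\mathrm ir)\big|^{-1}\le1+\frac{(v-m)^2+s^2}{r^2}. \tag{5}$$

Hence $\omega_Y(m)\le2s$, and the Lipschitz property yields

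$$|v-m|\le\omega_Y(v)\le|v-m|+2s. \tag{6}$$

If finitely valued variables converge in distribution with bounded second moments, then their diagrams converge locally uniformly to the diagram of the limit. This follows from (5), dominated convergence and the Lipschitz property.

We need to know how fast a diagram can change. For $\delta>0$, put $f(u)=\sqrt{u^2+\delta^2}$ and

$$\omega_Y^\delta(v)=\sum_jf(y_j-v)-\sum_jf(u_j-v)=-\frac2\pi\int_0^\infty\log\Big|r\,G\big(v+\mathrm i\sqrt{r^2+\delta^2}\big)\Big|\,dr. \tag{7}$$

This is the convolution of $\omega_Y$ with the probability density $f''/2$, whose first absolute moment is $\delta$. Thus $|\omega^\delta_Y-\omega_Y|\le\delta$.

**Lemma 1.** *Let $Y$ take finitely many values $\xi_i(t)$, not necessarily distinct, with probabilities $w_i(t)>0$. Wherever $\xi$ and $w$ are differentiable,*

$$\Big|\frac d{dt}\omega_Y^\delta(v)-\mathbb E\big[f'(\xi-v)\,\dot\xi\,\big]\Big|\le s\|\dot w\|+\frac s\delta\big(\mathbb E\,\dot\xi^2\big)^{1/2}.$$

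*Proof.* We may take $v=0$. Set

$$\psi=\sqrt w,\qquad X=\operatorname{diag}(\xi),\qquad \Pi=I-\psi\psi^{\mathsf T},\qquad B=\Pi X\Pi .$$

The eigenvalues of $B$ on $\psi^\perp$ are the classical elliptic coordinates on the sphere (see [14]). Cramer's rule gives $G(z)=\det(z-B|_{\psi^\perp})/\det(z-X)$, so

$$\omega^\delta_Y(0)=\operatorname{tr}f(X)-\operatorname{tr}f(B)+\delta .$$

This is smooth in $(\psi,\xi)$, so we may vary the weights and the values separately.

First fix $\xi$. We have $\dot\Pi=-\dot\psi\psi^{\mathsf T}-\psi\dot\psi^{\mathsf T}$ and $f'(B)\psi=0$. Therefore

$$\frac d{dt}\omega_Y^\delta(0)=-2\operatorname{tr}\big[f'(B)\dot\Pi X\Pi\big]=2\big\langle f'(B)\Pi X\psi,\dot\psi\big\rangle. \tag{8}$$

Since $|f'|\le1$ and $|\Pi X\psi|=s$, this is at most $s\|\dot w\|$ in absolute value.

Now fix $w$. Write $\tau=\sqrt{r^2+\delta^2}$, $z=\mathrm i\tau$ and $\zeta=[(z-\xi)G(z)]^{-1}-1$. Then

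$$\frac d{dt}\log G(z)=\mathbb E\frac{\dot\xi}{z-\xi}+\mathbb E\frac{\dot\xi\,\zeta}{z-\xi}.$$

The first term contributes to the derivative of (7) the amount

$$\frac2\pi\int_0^\infty\mathbb E\frac{\xi\dot\xi}{\xi^2+\delta^2+r^2}\,dr=\mathbb E[f'(\xi)\dot\xi\,].$$

For the second term, $\mathbb E\zeta=0$ and $\mathbb E|z-\xi|^{-2}=-\operatorname{Im}G(z)/\tau$. Using (4),

$$\mathbb E|\zeta|^2=\frac{\operatorname{Im}[1/G(z)]}{\tau}-1=\sum_j\frac{b_j}{|z-u_j|^2}\le\frac{s^2}{\tau^2}.$$

The second term thus has modulus at most $s\tau^{-2}(\mathbb E\dot\xi^2)^{1/2}$, and $\frac2\pi\int_0^\infty\tau^{-2}dr=1/\delta$. The same bounds justify differentiating under the integral. ∎

Suppose two finitely valued variables on one probability space have standard deviations at most $s$ and satisfy $\|Y-Y'\|_2\le\varepsilon$. Applying the lemma to $(1-t)Y+tY'$ bounds the difference of their diagrams by $2\delta+\varepsilon+s\varepsilon/\delta$. Optimizing in $\delta$ gives

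$$\sup_v|\omega_Y(v)-\omega_{Y'}(v)|\le\varepsilon+3\sqrt{s\varepsilon}. \tag{9}$$

## III. General Model

We use the leaky integrator of [3, Sec. V]. The agent holds evidence $x_i$ for state $i$ and believes $P(i)\propto e^{x_i}$. The dynamics and the corrector action are

$$\dot x_i=a+\alpha x_i+\eta_i,\qquad A_\chi=\frac12\int_0^T\operatorname{Var}_{P_t}(\eta_t)\,dt .$$

Throughout, $\alpha\ne0$ and $T>0$. For positive beliefs $P$ and $Q$, let $C(P,Q)$ be the infimum of $A_\chi$ over square-integrable controls $\eta$ that steer $P$ to $Q$ in time $T$.

Put $h=\partial_t\log P_t$. Then $\eta=h+\alpha\ell$ up to a term that is the same for all states. Moreover $\mathbb Eh=0$, $\mathbb Eh^2=\|\dot P\|^2$ and $\dot H=\operatorname{Cov}(h,\ell)$. Expanding the variance gives

$$A_\chi=\alpha\,[H(Q)-H(P)]+S,\qquad S=\frac12\int_0^T\big(\|\dot P_t\|^2+\alpha^2\sigma(P_t)^2\big)\,dt. \tag{10}$$

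This is the usual decomposition for a gradient drift [7]. Since $S$ is even in $\alpha$, it explains the observation in [3] that optimal paths do not depend on the sign of $\alpha$.

Every positive path with finite $S$ is produced by a control. We may also let paths touch the boundary of the simplex. Indeed, replace $P_t$ by

$$(1-\varepsilon)P_t+\varepsilon\big[(1-t/T)P+(t/T)Q\big]. \tag{11}$$

This path is positive and has the same endpoints. By convexity of the squared speed and continuity of $\sigma$, the upper limit of its value of $S$ as $\varepsilon\to0$ is at most that of the original path.

Define the length and the weighted length of a path by

$$L=\int\|\dot P\|\,dt,\qquad J=\int\sigma(P)\|\dot P\|\,dt .$$

Since $|\dot H|\le\sigma\|\dot P\|$,

$$S\ge|\alpha|J\ge|\alpha|\,|H(Q)-H(P)|. \tag{12}$$

Conversely, a path that passes through a belief with $\sigma\le\sigma_0$ can be timed so that

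$$S\le|\alpha|J+\frac{L^2}{2T}+\frac{\alpha^2\sigma_0^2T}2. \tag{13}$$

To see this, travel at speed $|\alpha|\sigma+L/T$. The trip takes time at most $T$ and costs at most $|\alpha|\sigma+L/(2T)$ per unit length. Spend the remaining time at rest at the given belief.

## IV. Persuasion between Arbitrary Beliefs

Let $\omega_P$ be the diagram of the surprisal of $P$, and set

$$W=\min_{v\in\mathbb R}\big[\omega_P(v)+\omega_Q(v)\big],\qquad R=2+|H(Q)-H(P)|+\sigma(P)+\sigma(Q).$$

By (6), $|H(Q)-H(P)|\le W\le2R$.

**Theorem 1.** *There is an absolute constant $c$ such that, for every finite state set, all positive beliefs $P,Q$, all $\alpha\neq0$ and all $T>0$,*

$$\Big|C(P,Q)-\alpha\,[H(Q)-H(P)]-|\alpha|W\Big|\le c\,(T^{-1}+\alpha^2T)\sqrt R\,\log R .$$

The main term is unchanged when the entries of $Q$ are permuted. To this accuracy, the cost depends on how confident the agent is, and not on which states the agent favors.

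By (10), we must estimate $\inf S$. We will use the fact that $|\alpha|$ and $\sqrt{|\alpha|/T}$ are both at most $T^{-1}+\alpha^2T$.

### A. Lower Bound

Along a positive path, apply Lemma 1 with $w=P_t$ and $\xi=\ell_t$, so that $\dot\xi=-h$. Since $\mathbb Eh=0$ and $f'$ is $\delta^{-1}$-Lipschitz,

$$\big|\mathbb E[f'(\ell-v)h]\big|=\big|\operatorname{Cov}(f'(\ell-v),h)\big|\le\frac\sigma\delta\|\dot P\|.$$

Consequently,

$$\Big|\frac d{dt}\omega^\delta_{P_t}(v)\Big|\le\Big(1+\frac2\delta\Big)\sigma(P_t)\|\dot P_t\|. \tag{14}$$

We may assume $S<|\alpha|W$, since otherwise there is nothing to prove. By the definition of $S$, at some time $t_*$ we have

$$\sigma_*:=\sigma(P_{t_*})\le\sqrt{2W/(|\alpha|T)} .$$

Take $v=H(P_{t_*})$, so that $\omega_{P_{t_*}}(v)\le2\sigma_*$ by (6). Integrating (14) from $t_*$ to each endpoint gives

$$W\le\omega_P(v)+\omega_Q(v)\le4\sigma_*+4\delta+(1+2/\delta)J .$$

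Choose $\delta=\sqrt W$ and use $J\le S/|\alpha|\le W$. We obtain

$$S\ge|\alpha|W-6|\alpha|\sqrt W-4\sqrt{2|\alpha|W/T}.$$

Since $W\le2R$, this proves the lower bound.

### B. Upper Bound

We write each endpoint as a mixture of nearly uniform beliefs and move all the weight onto one of them. For an integer $k\ge0$, call a belief *$k$-flat* if its entries are at most $e^{-k}$ and its support has at most $e^{k+2}$ states. The next lemma uses standard information-spectrum tail estimates [15].

**Lemma 2.** *Let $P=\sum_kw_k\pi_k$, where each $\pi_k$ is $k$-flat. Draw $K$ from $w$ and then a state $I$ from $\pi_K$. If $K$ has standard deviation $s$, then*

$$|\sigma(P)-s|\le\|\ell(I)-K\|_2\le7+\log(2+s).$$

*In particular $s\le2\sigma(P)+16$, and every $k$-flat belief has $\sigma\le8$.*

*Proof.* At most $e^{k-t}$ states have $\ell<k-t$. Conditioning on $K$ gives $\Pr(\ell(I)-K<-t)\le e^{-t}$.

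For the other tail, let $m=\mathbb EK$ and let $\rho_k=e^{-|k-m|/(1+s)}/Z$ be a probability distribution on the integers. Then $Z\le2(2+s)$. Summing over the supports of the $\pi_k$ gives

$$\Pr\big(w_K\pi_K(I)<\rho_Ke^{-K-2-t}\big)\le e^{-t}.$$

Since $P(I)\ge w_K\pi_K(I)$, it follows that

$$\Pr\Big(\ell(I)-K>2+\log Z+\frac{|K-m|}{1+s}+t\Big)\le e^{-t}.$$

A nonnegative variable with tail at most $e^{-t}$ has $L^2$ norm at most $\sqrt2$. Hence

$$\|\ell(I)-K\|_2\le2\sqrt2+3+\log Z\le7+\log(2+s).$$

The first inequality of the lemma holds because $I$ has law $P$. The last two claims follow from $\log(2+s)\le\log2+s/2$ and from the case $s=0$. ∎

For a probability vector $w$ on $\{0,\dots,M\}$, write $\omega_w$ and $s(w)$ for the diagram and standard deviation of $K\sim w$.

**Lemma 3.** *Let $w$ be positive, let $k_0\in\{0,\dots,M\}$, and put $\Phi=1+\omega_w(k_0)$. There is a path $w_t$ from $w$ to the point mass at $k_0$ with*

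$$\int\|\dot w\|\,dt\le4\Phi^{1/4}+\pi,\qquad\int s(w_t)\|\dot w\|\,dt\le\Phi+\sqrt\Phi\,\big(2+\tfrac14\log\Phi\big).$$

*Proof.* Let $X=\operatorname{diag}(k-k_0)$ and let $e$ be the coordinate vector at $k_0$. For a unit vector $\psi$ with $\psi_{k_0}>0$, define $\Pi$ and $B$ as in Lemma 1. Then

$$F(\psi):=\omega_{\psi^2}(k_0)=\operatorname{tr}|X|-\operatorname{tr}|B| .$$

The restriction of $B$ to $\psi^\perp$ is invertible. Indeed, if $u\perp\psi$ and $Bu=0$, then $Xu$ is a multiple of $\psi$. Its $k_0$-th coordinate vanishes, so $Xu=0$ and $u$ is a multiple of $e$. Orthogonality to $\psi$ then forces $u=0$.

Thus $B$ has constant rank. Locally we may replace $|\cdot|$ in $\operatorname{tr}|B|$ by a smooth function that vanishes near zero. It follows that $F$ is smooth and, as in (8), has gradient $2\operatorname{sgn}(B)\Pi X\psi$. This vector has norm exactly $2s$, because $\operatorname{sgn}(B)$ is orthogonal on $\psi^\perp$.

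Starting from $\sqrt w$, follow the flow

$$\dot\psi=-\frac{\operatorname{sgn}(B)\Pi X\psi}{2s}$$

until the first time, possibly zero, at which $s\le(1+F)^{3/4}$. Along the flow, $\|\dot w\|=1$ and $\dot F=-s$. Since $Be=-\psi_{k_0}\Pi X\psi$,

$$\dot\psi_{k_0}=\frac{\langle e,|B|e\rangle}{2s\,\psi_{k_0}}\ge0 .$$

Also $s\geq1$ before the stopping time, so the solution stays in a compact set on which the vector field is smooth. Until then $\frac d{dt}(1+F)^{1/4}\le-\frac14$. The flow therefore stops after length at most $4\Phi^{1/4}$. If $\Phi_1\le\Phi$ is the final value of $1+F$, its weighted length is $\Phi-\Phi_1$.

Finish along the segment to the point mass. At the start of this segment, the variance is at most $\Phi_1^{3/2}$, and by (6) the mean is within $\Phi_1$ of $k_0$. At parameter $\theta$ the variance is thus at most $(1-\theta)\Phi_1^{3/2}+\theta(1-\theta)\Phi_1^2$. With $\varepsilon=\Phi_1^{-1/2}\le1$, the weighted length of the segment is at most

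$$\Phi_1\int_0^1\sqrt{1+\varepsilon/\theta}\,d\theta\le\Phi_1\Big(1+2\varepsilon+\frac\varepsilon2\log\frac1\varepsilon\Big).$$

Here the integrand was bounded by $1+\sqrt{\varepsilon/\theta}$ for $\theta<\varepsilon$ and by $1+\varepsilon/(2\theta)$ otherwise. Adding the two parts proves the lemma. ∎

We now build a path from $P$ to $Q$. We may assume that the entries of each belief are distinct. An arbitrarily short segment at each end achieves this, and $W$ and $R$ are continuous.

Order the entries as $P_{(1)}>\dots>P_{(n)}>P_{(n+1)}=0$, and let $U_j$ be uniform on the $j$ most likely states. Then

$$P=\sum_{j=1}^nj\,\big(P_{(j)}-P_{(j+1)}\big)U_j .$$

Grouping the terms by $k=\lfloor\log j\rfloor$ gives $P=\sum_{k=0}^Mw_k\pi_k$, where $M=\lfloor\log n\rfloor$ and all $w_k>0$. Each $\pi_k$ has entries at most $e^{-k}$ and support smaller than $e^{k+1}$. Write $Q=\sum_kw_k'\pi_k'$ in the same way. Every mixture of $\pi_k$ and $\pi_k'$ is $k$-flat.

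By Lemma 2 and (9), $\omega_w$ and $\omega_{w'}$ are uniformly within $c\sqrt{R\log R}$ of $\omega_P$ and $\omega_Q$. The function $\omega_w+\omega_{w'}$ is 2-Lipschitz and attains its minimum in $[0,M]$. Hence some integer $k_0\in[0,M]$ satisfies

$$\omega_w(k_0)+\omega_{w'}(k_0)\le W+c\sqrt{R\log R}.$$

Use the weights from Lemma 3 to move from $P$ to $\pi_{k_0}$. Follow the segment from $\pi_{k_0}$ to $\pi'_{k_0}$, on which $\sigma\le8$. Then use Lemma 3 in reverse to reach $Q$. By (2), the whole path has $L\le cR^{1/4}$.

On the two outer parts, Lemma 2 gives

$$\sigma\le s+7+\log(2+s)\le(1+1/R)\,s+8+\log R .$$

Together with (2) and Lemma 3, this yields $J\le W+c\sqrt R\log R$. Applying (13) with $\sigma_0=8$, we obtain

$$S\le|\alpha|W+c\,|\alpha|\sqrt R\log R+c\sqrt R/T+32\alpha^2T .$$

This completes the proof of Theorem 1. ∎

## V. Persuasion on Many Topics

Suppose the agent has $N$ topics, each with state set $\mathcal X$. We apply the model of Section III to $\mathcal X^N$. Independent beliefs correspond to evidence that is a sum over topics, and the predictor preserves this form.

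Let $p$ and $q$ be positive beliefs on $\mathcal X$, and put

$$C_N=C(p^{\otimes N},q^{\otimes N}),\qquad\Delta=H(q)-H(p),\qquad E_N=C_N-2N\max(\alpha\Delta,0).$$

By (10) and (12),

$$E_N=\inf S-|\alpha|N|\Delta|\ge0. \tag{15}$$

Call the pair $(p,q)$ *aligned* if $q\propto p^\lambda$ for $\lambda=e^{\alpha T}$ or $\lambda=e^{-\alpha T}$. This means that the predictor alone carries one belief to the other.

Let $\Omega$ be the diagram of a standard normal variable $Z$. Appendix A shows that $\Omega$ is even and convex, with

$$\kappa:=\Omega(0)=-\frac2\pi\int_0^\infty\log\mathbb E\Big[\frac{r^2}{r^2+Z^2}\Big]dr,\qquad\Omega'(v)=\frac2\pi\arctan\Big(\sqrt{\frac2\pi}\int_0^ve^{t^2/2}dt\Big). \tag{16}$$

Numerical integration gives $\kappa\approx1.161$.

**Theorem 2.** *Fix $\alpha\neq0$, $T>0$ and positive beliefs $p,q$.*

*(a) If $\Delta\ne0$, there is $c_1>0$ such that $0\le E_N\le e^{-c_1N}$ for large $N$. If the pair is not aligned, then also $E_N\ge e^{-c_2N}$ for some $c_2$.*

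*(b) If $\Delta=0$, then*

$$C_N=\kappa|\alpha|\,[\sigma(p)+\sigma(q)]\sqrt N+o(\sqrt N).$$

*More generally, suppose that $p_N\to p$, $q_N\to q$ and $\sqrt N\,[H(q_N)-H(p_N)]\to d\in\mathbb R$. If $\Sigma=\sigma(p)+\sigma(q)>0$, then*

$$\frac{C(p_N^{\otimes N},q_N^{\otimes N})}{\sqrt N}\longrightarrow\alpha d+|\alpha|\,\Sigma\,\Omega(d/\Sigma).$$

### A. Separate Control Problem

If the control is a sum of single-topic terms, the topics stay independent and the variances add. The least cost under this restriction is $NC_1$. We show that $E_1>0$ for every pair that is not aligned, so Theorem 2 improves on separate control by an amount linear in $N$. The same argument gives the lower bound in part (a).

Choose $\alpha'=\pm\alpha$ with $\alpha'\Delta\le0$. By (10) and (15), $E_N$ is the least action for the rate $\alpha'$. Write $\operatorname{osc}$ for the maximum of a function minus its minimum, and put $y_t=e^{-\alpha't}\log P_t$. Then

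$$\operatorname{osc}\dot y_t=e^{-\alpha't}\operatorname{osc}\eta_t,\qquad\operatorname{osc}(y_T-y_0)=N\theta,$$

where $\theta=\operatorname{osc}(e^{-\alpha'T}\log q-\log p)>0$.

Let $t_1$ be the first time at which $\operatorname{osc}(y_t-y_0)=\theta$. Before $t_1$, every state has probability at least $e^{-bN}$, with $b$ independent of $N$. Hence $\operatorname{Var}(\eta)\ge e^{-2bN}(\operatorname{osc}\eta)^2$ on $[0,t_1]$. Also $\int_0^{t_1}\operatorname{osc}\eta\,dt\ge e^{-|\alpha|T}\theta$. By the Cauchy–Schwarz inequality,

$$E_N\ge\frac{\theta^2}{2T}\,e^{-2bN-2|\alpha|T}\qquad\text{for all }N\ge1 .$$

### B. Joint Control Problem

*Proof of the upper bound in part (a).* Call a quantity *negligible* if it is exponentially small in $N$. Two beliefs at negligible total variation distance are at negligible Fisher–Rao distance. By (1), $\sigma=O(N)$ on the whole simplex. The unit-speed geodesic between such beliefs therefore has negligible duration, negligible $S$ and negligible entropy change. Call it a *hop*.

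Choose a belief $r$ on $\mathcal X$ whose entropy lies strictly between $H(p)$ and $H(q)$. Let $\mathcal B\subset\mathcal X^N$ consist of all sequences with a given empirical distribution $r_N$, where $r_N\to r$. By the method of types [16, Ch. 11], $\log|\mathcal B|=NH(r)+o(N)$, and $\mathcal B$ has negligible probability under both $p^{\otimes N}$ and $q^{\otimes N}$. Let $U$ be uniform on $\mathcal B$.

We first connect $P=p^{\otimes N}$ to $U$. Choose the sign in $\lambda=e^{\pm|\alpha|T/3}$ so that

$$g:=(1-\lambda)[H(r)-H(p)]>0 .$$

Then choose $\gamma>0$ with $\gamma(|1-\lambda|+\lambda)<g$, and set

$$\mathcal A=\{i\notin\mathcal B:|\ell(i)-NH(p)|\le\gamma N\},\qquad\nu=P\,\mathbf 1_{\mathcal A}+e^{-\gamma N}U .$$

By Hoeffding's inequality, $1-P(\mathcal A)$ is negligible. A hop therefore leads from $P$ to the normalization of $\nu$.

Next follow $P_t\propto\nu^{\exp(\pm|\alpha|t)}$ for time $T/3$, with the sign chosen above. On this path $\|\dot P\|=|\alpha|\sigma$ and $\dot H=\mp|\alpha|\sigma^2$. Its value of $S$ is thus exactly $|\alpha|$ times its absolute entropy change. At its end,

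$$\frac{P_{T/3}(\mathcal A)}{P_{T/3}(\mathcal B)}=\frac{\sum_{i\in\mathcal A}P(i)\,e^{(1-\lambda)\ell(i)}}{e^{-\lambda\gamma N}|\mathcal B|^{1-\lambda}}\le\exp\big(-N[g-\gamma(|1-\lambda|+\lambda)]+o(N)\big).$$

This is negligible, so a second hop reaches $U$.

Connect $q^{\otimes N}$ to $U$ in the same way and reverse that path, which does not change $S$. The two paths together take time $2T/3+o(1)$. Spend the remaining time at $U$, where $\sigma=0$. Up to a negligible error, the total value of $S$ is

$$|\alpha|\Big(\big|NH(p)-\log|\mathcal B|\big|+\big|\log|\mathcal B|-NH(q)\big|\Big).$$

For large $N$ this equals $|\alpha|N|\Delta|$, and (15) finishes the proof. ∎

*Proof of part (b).* Here $R=O(\sqrt N)$, so the error in Theorem 1 is $O(N^{1/4}\log N)$. It remains to find the limit of $W/\sqrt N$.

Center the surprisal of $p_N^{\otimes N}$ and divide it by $\sqrt N$. By the central limit theorem for bounded summands, the result converges in distribution to $\sigma(p)Z$, with bounded second moments. Its diagram converges locally uniformly to $\sigma(p)\Omega(v/\sigma(p))$, read as $|v|$ if $\sigma(p)=0$. The same holds for $q_N$. By (6), the rescaled minimizers stay bounded. Since $\Omega$ is even,

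$$\frac W{\sqrt N}\longrightarrow\min_v\Big[\sigma(p)\,\Omega\Big(\frac v{\sigma(p)}\Big)+\sigma(q)\,\Omega\Big(\frac{d-v}{\sigma(q)}\Big)\Big].$$

If both standard deviations are positive, convexity shows that the minimum is $\Sigma\,\Omega(d/\Sigma)$, attained at $v=d\sigma(p)/\Sigma$. If exactly one vanishes, the same value follows because $\Omega$ is 1-Lipschitz. If both vanish and $d=0$, the minimum is zero. ∎

### C. Examples

Take binary topics with $p=(0.5,0.5)$ and $q=(0.8,0.2)$, so that $\Delta\approx-0.193$. For a forgetful agent with $\alpha=-1$, the cost is about $0.385N$, whatever the fixed horizon. For a biased agent with $\alpha=1$, the total cost is exponentially small, although each topic alone has a positive cost. The persuader adjusts only the odds of states that the agent considers very unlikely, and the bias amplifies these adjustments.

Now reverse every opinion, from $p=(0.8,0.2)$ to $q=(0.2,0.8)$. Then $\Delta=0$ and $\sigma(p)=\sigma(q)=0.4\log4$, so the cost is asymptotically about $1.29|\alpha|\sqrt N$. Taking $q=p$ gives the same answer. To leading order, reversing all $N$ opinions costs the same as returning them to their initial values at time $T$.

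## VI. A Pairwise Model

The controls above may link all topics at once. Let $C_N^{(2)}$ be the least cost when $\eta_t$ must be a sum of functions that each depend on at most two topics. We adapt the star construction of Rolandi et al. [6], adding a rest at a belief of zero varentropy.

**Theorem 3.** *For fixed $\alpha\ne0$, $T>0$ and positive $p,q$,*

$$2N\max(\alpha\Delta,0)\le C_N\le C_N^{(2)}\le2N\max(\alpha\Delta,0)+O(\sqrt N).$$

*Proof.* Only the last inequality remains. Consider beliefs of the form

$$P(i_1,\dots,i_N)=\rho(i_1)\prod_{j\ge2}r_j(i_j\mid i_1).$$

When all factors are positive, $\log P$ is a sum of pairwise terms, and so is the control $h+\alpha\ell$. The speed satisfies

$$\|\dot P\|^2=\|\dot\rho\|^2+\sum_b\rho(b)\sum_{j\ge2}\|\dot r_j(\cdot\mid b)\|^2. \tag{17}$$

Let $\Lambda_b=\bigotimes_{j\ge2}r_j(\cdot\mid b)$. Splitting the surprisal and using (1) for each factor gives

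$$\sigma(P)\le\sqrt{\operatorname{Var}_{b\sim\rho}H(\Lambda_b)}+O(\sqrt N). \tag{18}$$

Let $U$ be a product belief on topics $2,\dots,N$ with $\lfloor(N-1)H(p)/\log n\rfloor$ uniform factors and all other factors point masses. Then $\sigma(U)=0$ and $H(U)=NH(p)+O(1)$. Label two states of $\mathcal X$ as $1$ and $2$. Start with $\rho=p$ and all $\Lambda_b=p^{\otimes(N-1)}$, and move $\rho$ along four segments.

1. Move $\rho$ to the point mass at $1$.
2. Reset $\Lambda_2$ to $U$, and move $\rho$ to the point mass at $2$.
3. Reset $\Lambda_1$ to $q^{\otimes(N-1)}$, and move $\rho$ back to the point mass at $1$.
4. Reset all other $\Lambda_b$ to $q^{\otimes(N-1)}$, and move $\rho$ to $q$.

Each reset moves the factors along geodesics while $\rho(b)=0$, so it does not change $P$. The total length is at most $4\pi$.

By (18), steps 1, 2 and 4 contribute $O(\sqrt N)$ to $J$. At parameter $\theta$ in step 3, we have $\sigma\le\sqrt{\theta(1-\theta)}\,N|\Delta|+O(\sqrt N)$. That step contributes at most $N|\Delta|+O(\sqrt N)$. At the end of step 2, $\sigma=0$.

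Give each reset time $1/N$, which adds $O(1)$ to $S$. Applying (13) with the remaining time gives $S\le|\alpha|N|\Delta|+O(\sqrt N)$.

Finally, apply the perturbation (11) to each factor separately, with endpoints $p$ and $q$. The resulting path is positive and pairwise. By (17), convexity and dominated convergence, the bound on $S$ persists as $\varepsilon\to0$. The theorem follows from (10). ∎

## VII. Conclusions and Future Directions

For the leaky softmax agent, the least corrector action is far from additive over independent topics. Once topics may be linked, the limiting cost per topic depends only on $\alpha$ and the change in entropy. At equal entropy, the leading cost comes from carrying the belief to a nearly uniform one and from there to the target, and the Markov–Krein diagram measures each of the two legs.

These are statements about the model, and they also show a limitation of it. The corrector action charges almost nothing for evidence about improbable states, even when the predictor will later make those states dominant. A model intended for human subjects may need an additional charge on the size of the evidence.

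Several questions remain open. We have not determined the exponent in Theorem 2(a) or the best error term in Theorem 1. We do not know whether pairwise evidence can attain the constant $\kappa$ or an exponentially small excess. Finally, identity (10) uses a common rate $\alpha$, so state-dependent rates would need a different argument.

## Appendix A: The Gaussian Diagram

The Markov–Krein transform of the normal law was studied by Kerov [11], and $\Omega''/2$ is one of the Askey–Wimp densities [17]. We include the short calculation that we need.

Symmetry shows that $\Omega$ is even and that $\mathrm ir\,G(\mathrm ir)=\mathbb E[r^2/(r^2+Z^2)]$. This gives the formula for $\kappa$. The Cauchy transform extends from the upper half-plane to an entire function satisfying $G'=1-zG$. On the real axis,

$$G(v)=e^{-v^2/2}\Big(\int_0^ve^{t^2/2}dt-\mathrm i\sqrt{\pi/2}\Big).$$

Thus $\operatorname{Im}G<0$ on the closed upper half-plane, and we take $\arg G\in(-\pi,0)$.

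The Cauchy–Riemann equations give $\partial_v\log|G(v+\mathrm ir)|=\partial_r\arg G(v+\mathrm ir)$. Integrate this over $[v_1,v_2]\times[0,r_0]$ and let $r_0\to\infty$. On the top edge, $\arg G\to-\pi/2$ uniformly. By (3),

$$\Omega(v_2)-\Omega(v_1)=\frac2\pi\int_{v_1}^{v_2}\Big(\frac\pi2+\arg G(v)\Big)dv .$$

This is the second formula in (16). Its right side increases with $v$, so $\Omega$ is convex.
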